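\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}

\title{Distributed Filtering with Unknown Correlations: Optimal Worst-Case Exponents for Deterministic Linear Fusion in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much accuracy must be lost when measurements with unknown spatial correlation are fused over $L$ communication steps in a network of in-degree at most $\Delta$. Covariance intersection (CI) sends $n$ data-dependent numbers per message, where $n$ is the state dimension. With suitable weights it inflates variances by at most $2\Delta^L$ relative to centralized fusion of the same measurements. We find the best exponent of this factor at every polynomial message size, in the high-dimensional regime $\log n\ll L\le n^{o(1)}$. For fixed $\Delta\ge2$ and $q\ge1$, the least worst-case inflation among deterministic linear protocols with $n^q$ numbers per message is $\Delta^{(1+o(1))L/q}$. Hence CI has the optimal exponent at its message size, and no polynomial size removes the exponential loss. The lower bound allows unlimited exchange of model information, and it persists on a fixed network whose sensors are known to every agent. For $q>1$, the same law governs the accuracy that can be certified with $n^{q+1}$ bits per message, if the agents run a common deterministic rule and the sensor coefficients are $O(L)$-bit integers. With randomized or agent-specific rules, that exponent is still at least $1/(q+1)$. The fusion rule that attains the law yields a consistent distributed Kalman filter with state equality constraints. If $L$ is at least the diameter and the dynamics preserve the constraints, its covariance bound stays within an explicit factor of that of every consistent centralized estimator.
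\end{abstract}

\section{Introduction}
An agent in a sensor network rarely knows how its errors are correlated with those of its neighbors. Distributed Kalman filters therefore often replace the error covariance by a guaranteed upper bound, a property called consistency. The usual tool is covariance intersection (CI) \cite{JU}. Its repeated use over a network gives stable filters under collective observability \cite{BC,HXF,HCSY}.

He, Hu, Hong, Shi and Fang \cite{source} combined CI with projections onto locally known state equality constraints (SEC). They allowed unknown correlation between the measurement noises of different agents, and asked how the number $L$ of fusion steps per sampling period affects the estimates. Their Theorem~1 shows a contrast between two kinds of information. The contribution of the constraints grows with $L$. The measurement information of agent $j$, however, reaches agent $i$ multiplied by $a_{ij,L}$, an entry of the $L$th power of the weight matrix, which can be exponentially small. It is natural to ask whether this dilution is a defect of CI or a necessary cost of fusing over many hops.

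Existing optimality results concern a single fusion. CI gives the best conservative bound for two estimates \cite{RNAH,TZM}, and an analogous result holds for split CI \cite{Cros}. Less conservative rules can be computed by robust or minimax optimization when all estimates are available at one place \cite{LD,Forsling}. These works do not say what an agent should forward when its message will be fused again with data that it has not seen.

A related question arises for geometric summaries, because under unknown correlation the value of a set of sensors is described by the symmetric convex hull of their coefficient vectors. Merge-and-reduce with $\varepsilon$-kernels approximates this hull at a size exponential in the dimension \cite{AHV,Phillips}; see \cite{Merge} for mergeability. Polynomial size and polynomial distortion can be had together for one round of composition \cite{IMOR}, and for vectors that arrive one at a time \cite{WY,MMO}. Lower bounds are known for a single summary \cite{LWW}, and streaming and merging can differ in power for problems that have no unique answer \cite{FMSSS}. To our knowledge, it was not known whether the losses of successive merges in high dimension must multiply. We prove that they must, and find the rate. There are four contributions.

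\begin{enumerate}
\item We give a fusion rule of order $q$ whose variance inflation is about $\Delta^{L/q}$ and whose messages contain about $n^q$ measurements. It leads to a consistent filter that satisfies the global SEC and can be compared with every consistent centralized estimator, provided that $L$ is at least the diameter and the dynamics preserve the constraints (Theorems~\ref{th:up} and~\ref{th:filter}). This part is assembled from known sparsification results.

\item We prove a lower bound for all deterministic linear protocols, with no limit on the model information exchanged (Theorem~\ref{th:data}). It also holds for linear filters designed with full knowledge of a fixed network (Corollary~\ref{co:fixed}). This is the main step. The new idea is a rank-one shear that makes a whole subnetwork act as one sensor, in a way that the subnetwork cannot anticipate.

\item For sensors with bounded integer coefficients, we prove lower bounds on the accuracy that can be certified by arbitrary $B$-bit messages, both for a common deterministic rule and for general randomized rules (Theorems~\ref{th:bits} and~\ref{th:rand}).

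\item For $\log n\ll L\le n^{o(1)}$, the deterministic upper and lower bounds have the same exponent (Theorem~\ref{th:law}). At the message size of CI, it is the exponent of CI.
\end{enumerate}

Section II sets up the problem. Section III presents the filter, and Section IV the lower bounds and the resulting trade-off. Section V concludes. Two lemmas are proved in the appendices.

Notations: Symmetric matrices are ordered by positive semidefiniteness, and $G^-$ is the Moore--Penrose inverse. The set of integers from $a$ to $b$ is $[a:b]$. A sign vector has entries $\pm1$. Logarithms are natural unless a base is shown. The letters $c,c_0,c_1$ denote positive absolute constants. Throughout, $n\ge2$ and $\Delta\ge2$.

\section{Problem Formulation and Protocol Structure}

\subsection{Problem Statement}
We use the model of \cite{source} with scalar, normalized measurements:
\begin{align}
x_{k+1}&=A_kx_k+\omega_k,\qquad x_k\in\R^n,\ k\ge0,\label{eq:sys}\\
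y_{k,i}&=h_{k,i}^\top x_k+v_{k,i},\qquad D_{k,i}x_k=d_{k,i}.\label{eq:meas}
\end{align}
Agent $i\in[1:N]$ knows its sensor vector $h_{k,i}$ and its constraint $(D_{k,i},d_{k,i})$. All agents know $A_k$, $E\{x_0\}$, and matrices $P_0>0$ and $Q_k>0$. Vector measurements are covered in Remark~\ref{re:ext}.

A probability law is \emph{admissible} if the following hold. The vectors $x_0$, $\omega_k$ and $v_k=(v_{k,i})_i$, $k\ge0$, are mutually independent and Gaussian, and the noises have mean zero. The covariances of $x_0$ and $\omega_k$ are at most $P_0$ and $Q_k$, and $E\{v_{k,i}^2\}\le1$. The constraints hold almost surely. Nothing is assumed about the correlation between the entries of $v_k$.

The agents communicate over a directed graph in which each has at most $\Delta$ in-neighbors other than itself. Let $\mathcal N_i$ be the set of these in-neighbors. Let $\mathcal V_i^l$ be the set of agents that reach $i$ in at most $l$ hops, including $i$.

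\begin{definition}[Consistency \cite{JU}]
An estimate $\hat x_k$ and a deterministic matrix $P_k$ are consistent if $E\{(\hat x_k-x_k)(\hat x_k-x_k)^\top\}\le P_k$ under every admissible law.
\end{definition}

\subsection{Protocol Structure}
Consider one sampling period and drop the index $k$.

\begin{definition}[Protocol]
In each of $L$ steps, every agent broadcasts a message with two parts.
\begin{itemize}
\item The \emph{model part} is any function of the agent's own model and of the model parts received earlier.
\item The \emph{data part} consists of linear combinations of the agent's measurement and of the data parts received earlier. The coefficients may depend on the same information as the model part.
\end{itemize}
The rules may depend on $n,L,\Delta$, the step, the graph and the agent. They are deterministic unless stated otherwise. A protocol is \emph{homogeneous} if the rules depend on the graph and the agent only through the agent's in-degree. Incoming links may be numbered.
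\end{definition}

We measure the data part by its number $M$ of real entries, and the model part by its number $B$ of bits. A part whose size is not mentioned is unlimited. In CI the data part is an information vector, so $M=n$, and the model part is an information matrix.

For $\gamma\in\R^N$, the largest admissible variance of $\gamma^\top v$ is $\|\gamma\|_1^2$. It is attained by $v_j=\operatorname{sign}(\gamma_j)\xi$ with $\xi$ standard normal. Let $\Gamma_i$ be the space of all $\gamma$ such that agent $i$ can form $\gamma^\top y$ after $L$ steps. For $f\in\R^n$ put
\begin{equation*}
\sigma_i(f)=\min\Big\{\|\gamma\|_1:\ \gamma\in\Gamma_i,\ \sum\nolimits_j\gamma_jh_j=f\Big\},
\end{equation*}
with $\min\emptyset=\infty$. Thus $\sigma_i(f)^2$ is the best worst-case variance of a linear unbiased estimate of $f^\top x$ at agent $i$. Define $\sigma_i^*(f)$ in the same way, allowing every $\gamma$ supported on $\mathcal V_i^L$. It corresponds to centralized fusion of all measurements within reach.

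\begin{definition}[Dilution]
The \emph{dilution} at agent $i$ is $\max_{j\in\mathcal V_i^L}\sigma_i(h_j)^2$. A \emph{certificate} is a function $\hat\sigma_i:\R^n\to[0,\infty]$ that agent $i$ computes from its own model and the model parts received. It is \emph{valid} if $\hat\sigma_i\ge\sigma_i^*$. The \emph{certified dilution} is $\max_{j\in\mathcal V_i^L}\hat\sigma_i(h_j)^2$.
\end{definition}

By the triangle inequality and $\sigma_i^*(h_j)\le1$, the dilution is the least $\Lambda$ with $\sigma_i^2\le\Lambda(\sigma_i^*)^2$. It measures actual loss of accuracy. The certified dilution measures the loss in the reported accuracy. For example, a covariance bound $P$ for a linear unbiased estimate gives the valid certificate $(f^\top Pf)^{1/2}$. Certificates of deterministic protocols are required to be valid for all sensor vectors.

\begin{remark}\label{re:ci}
Let each agent start from $(h_iy_i,h_ih_i^\top)$, and at each step replace its pair by this initial pair plus the pairs received. Up to a common factor, agent $i$ ends with $\sum_j\pi_jh_jy_j$ and $G=\sum_j\pi_jh_jh_j^\top$. Here $\pi$ is a probability vector with $\pi_j\ge1/(2\Delta^L)$ on $\mathcal V_i^L$. This is CI with weights $\pi$. The coefficients $\gamma_\nu=\pi_\nu h_\nu^\top G^-h_j$ estimate $h_j^\top x$, and Jensen's inequality gives $\|\gamma\|_1^2\le h_j^\top G^-h_j\le1/\pi_j$. So the dilution is at most $2\Delta^L$ with $M=n$.
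\end{remark}

We address three questions.
\begin{enumerate}
\item How far can longer messages reduce the dilution, and what does this give for the filter?
\item Can any other design do better with messages of the same length?
\item Do prior knowledge, finite precision or randomization remove the exponential dependence on $L$?
\end{enumerate}

\section{Distributed Filter with Higher-Order Fusion}

\subsection{Filter Design}
CI adds second moments of the sensor vectors. We add moments of order $2q$ instead. A \emph{list} $\mathcal L$ is a finite multiset of triples $(w,h,y)$, where $w>0$ is a weight and $(h,y)$ is the sensor vector and measurement of some agent. Put
\begin{equation*}
W(\mathcal L)=\sum_{\mathcal L}w,\qquad F(\mathcal L,u)=\sum_{\mathcal L}w\,|h^\top u|^{2q}.
\end{equation*}

\begin{lemma}\label{le:reduce}
Let $q\ge1$ and $0<\varepsilon\le1/2$. Every list $\mathcal L$ has a reweighted sublist $\mathcal L'$ with at most $M_q$ entries such that
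\begin{equation*}
W(\mathcal L')\le(1+\varepsilon)W(\mathcal L),\quad F(\mathcal L',u)\ge F(\mathcal L,u)\ \ \forall u.
\end{equation*}
One can take $M_q=O\big(\binom{n+q-1}{q}\varepsilon^{-2}\big)$ for integer $q$, and $M_q=O_q\big(n^q(\varepsilon^{-1}\log n)^6\big)$ for real $q>1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:reduce}.
\end{proof}

Fix a choice $\mathcal L'=\operatorname{Red}(\mathcal L)$. Let $\mathcal D_k=\{x:\bar D_kx=\bar d_k\}$ be the intersection of all local constraint sets. For $X>0$ write
\begin{equation*}
[X]_k=X-X\bar D_k^\top(\bar D_kX\bar D_k^\top)^-\bar D_kX .
\end{equation*}
This matrix depends only on $\mathcal D_k$ and $X$, and $\bar D_k[X]_k=0$. The filter is given in Table~\ref{tab:filter}. The values $y$ in a list form the data part of a message, and everything else is the model part.

\begin{table}[htbp]
\caption{Distributed Kalman filter with fusion of order $q$}
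\label{tab:filter}
\centering
\begin{tabular}{p{0.93\columnwidth}}
\hline\hline
\textbf{Fusion:} Set $\mathcal L_i^0=\{(1,h_{k,i},y_{k,i})\}$. For $l=1,\dots,L$,\\
\quad $\mathcal L_i^l=\operatorname{Red}\big(\mathcal L_i^0\cup\bigcup_{j\in\mathcal N_i}\mathcal L_j^{l-1}\big)$.\\
In each step also forward a basis of the constraint equations known so far.\\
\textbf{Weighting:} Choose a probability vector $\pi$ on $\mathcal L_i^L$ that maximizes the determinant of $G$ on the span of the listed vectors, where\\
\quad $G=\sum_\nu\pi_\nu h_\nu h_\nu^\top$, \quad $g=\sum_\nu\pi_\nu h_\nu y_\nu$.\\
\textbf{Prediction:} $\bar x_{0,i}=E\{x_0\}$, $\bar P_{0,i}=[P_0]_0$, and for $k\ge1$,\\
\quad $\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$,\\
\quad $\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^\top+[Q_{k-1}]_k$.\\
\textbf{Measurement update:}\\
\quad $P_{k,i}=\bar P_{k,i}(I+G\bar P_{k,i})^{-1}$,\\
\quad $\hat x_{k,i}=\bar x_{k,i}+P_{k,i}(g-G\bar x_{k,i})$.\\
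\hline
\end{tabular}
\end{table}

Approximating a maximum by a high moment, and reducing after every merge, are standard devices \cite{Phillips}. The projection of the process noise follows \cite{KB}.

\subsection{Estimation Performance}

\begin{theorem}\label{th:up}
(\textbf{Dilution of order-$q$ fusion}) The fusion step of Table~\ref{tab:filter} is a homogeneous protocol with $M=M_q$. At every agent, its dilution and its certified dilution are at most
\begin{equation}\label{eq:Lq}
\Lambda_q=\big(2(1+\varepsilon)^L\Delta^L\big)^{1/q}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{le:reduce} and induction on $l$ give
\begin{align*}
W(\mathcal L_i^l)&\le(1+\varepsilon)^l(1+\Delta+\dots+\Delta^l),\\
F(\mathcal L_i^l,u)&\ge|h_j^\top u|^{2q},\qquad j\in\mathcal V_i^l .
\end{align*}
Since $F(\mathcal L,u)\le W(\mathcal L)\max_{\mathcal L}|h^\top u|^{2q}$, we obtain
\begin{equation}\label{eq:dom}
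|h_j^\top u|^2\le\Lambda_q\max_{\mathcal L_i^L}|h^\top u|^2,\qquad j\in\mathcal V_i^L,\ u\in\R^n .
\end{equation}
Let $\hat\sigma_i(f)$ be the least $\ell_1$ norm of a representation of $f$ by the listed vectors. The listed measurements are available to agent $i$, so $\hat\sigma_i\ge\sigma_i\ge\sigma_i^*$. By (\ref{eq:dom}) and separation of convex sets, $\hat\sigma_i(h_j)^2\le\Lambda_q$.
\end{proof}

The next assumption is used only in Theorem~\ref{th:filter}. Its conditions on the constraints hold in the vehicle example of \cite{source}.

\begin{assumption}\label{as:one}
Every agent reaches every other in at most $L$ hops. Moreover, $E\{x_0\}\in\mathcal D_0$ and $A_k\mathcal D_k\subseteq\mathcal D_{k+1}$ for all $k$.
\end{assumption}

\begin{theorem}\label{th:filter}
(\textbf{Comparison with centralized estimation}) Under Assumption~\ref{as:one}, the pair $(\hat x_{k,i},P_{k,i})$ is consistent and $\hat x_{k,i}\in\mathcal D_k$. If $\hat x_k^*$ is any measurable function of all measurements up to time $k$, and $(\hat x_k^*,P_k^*)$ is consistent, then
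\begin{equation*}
P_{k,i}\le n\Lambda_qP_k^*\qquad\text{for all } i.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $i$ and omit this index. After $L$ steps the agent knows $\mathcal D_k$. By Assumption~\ref{as:one} and induction, the ranges of $\bar P_k$ and $P_k$ lie in $\ker\bar D_k$, and $\bar x_k,\hat x_k\in\mathcal D_k$.

Under an admissible law, both $x_k$ and $A_{k-1}x_{k-1}$ lie in $\mathcal D_k$. Hence $\omega_{k-1}=\Pi\omega_{k-1}$, where
\begin{equation*}
\Pi=I-Q_{k-1}\bar D_k^\top(\bar D_kQ_{k-1}\bar D_k^\top)^-\bar D_k .
\end{equation*}
So the covariance of $\omega_{k-1}$ is at most $\Pi Q_{k-1}\Pi^\top=[Q_{k-1}]_k$. The same argument applies to $x_0-E\{x_0\}$. Thus the initialization is consistent and the prediction preserves consistency.

The noise $g-Gx_k$ is independent of the prediction error, and its covariance is at most $G$ by Jensen's inequality. Since $(I-P_kG)\bar P_k=P_k$, the second moment of the updated error is at most
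\begin{equation*}
(I-P_kG)\bar P_k(I-P_kG)^\top+P_kGP_k=P_k .
\end{equation*}

For the comparison, write $G_k$ for the matrix $G$ at time $k$, and let $\beta=n\Lambda_q\ge1$. The Kiefer--Wolfowitz theorem \cite{KW} gives $hh^\top\le nG_k$ for every listed $h$. By (\ref{eq:dom}), $h_{k,j}h_{k,j}^\top\le\beta G_k$ for all $j$. Therefore the following law is admissible: $x_0$ and $\omega_{k-1}$ have covariances $[P_0]_0$ and $[Q_{k-1}]_k$, and
\begin{equation*}
v_{k,j}=h_{k,j}^\top\xi_k,
\end{equation*}
where $\xi_k$ is centered Gaussian with covariance $(\beta G_k)^-$.

Under this law, all measurements at time $k$ are functions of $G_k(x_k+\xi_k)$. Hence $P_k^*\ge P_k'$, where $P_k'$ is the Kalman covariance for these observations, whose information matrices are $\beta G_k$. The matrices $\beta P_k'$ obey the recursion of Table~\ref{tab:filter} with $[P_0]_0$ and $[Q_{k-1}]_k$ multiplied by $\beta$. Monotonicity of the Riccati recursion gives $\beta P_k'\ge P_k$.
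\end{proof}

\begin{remark}\label{re:ext}
1) Theorem~\ref{th:filter} needs neither observability nor invertibility of $A_k$.

2) One may instead merge the previous lists of $i$ and its in-neighbors with the consensus weights of \cite{source}. The proof of Theorem~\ref{th:up} then gives $\sigma_i(h_j)^2\le((1+\varepsilon)^L/a_{ij,L})^{1/q}$. In effect, $a_{ij,L}$ is replaced by its $q$th root.

3) A measurement with at most $\bar m$ components can be whitened by its covariance bound and entered in $\mathcal L_i^0$ row by row. This multiplies $W$ by at most $\bar m$. Summing the inequalities $hh^\top\le\beta G_k$ over the rows costs another factor $\bar m$. So Theorem~\ref{th:filter} holds with $\bar m^2n\Lambda_q$.
\end{remark}

\section{Lower Bounds and the Optimal Trade-off}
One compression of many sensor vectors can be forced to lose a factor of almost $n$. The difficulty is to repeat this loss. To do so, we make an entire subtree look like a single vector to the agents above it. The linear map that achieves this must depend on what the subtree has discarded, while the subtree sees its sensors before deciding what to discard. Each of the three theorems below breaks this circle in a different way.

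\subsection{The Test Network and One Stage}
The \emph{test network} is the complete $\Delta$-ary tree of height $L$, directed towards the root. Links from the root to the leaves make it strongly connected, and play no other role. Only leaves have nonzero sensor vectors. An \emph{assignment} at an agent $v$ is a choice of these vectors for the leaves below $v$.

Let $v$ have height $e<L$. Its messages before step $e+1$ do not depend on any leaf, and its later messages cannot reach the root in time. Consider its message in step $e+1$. Let $\mu_v$ be the model part. Let $U_v$ be the span of the coefficient vectors of the data part, restricted to the leaves below $v$. Both depend only on the assignment at $v$, and
\begin{equation}\label{eq:nest}
\dim U_v\le M,\qquad U_v\subseteq\bigoplus_{w\text{ child of }v}U_w\quad(e\ge1).
\end{equation}
Likewise, $\mu_v$ is a function of the $\mu_w$. At the root, the same inclusion holds for the restriction of $\Gamma_{\rm root}$ to the leaves, and the certificate is a function of the $\mu_w$.

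Fix integers $r\ge2$ and $\tau\ge1$ such that
\begin{equation}\label{eq:depth}
\tau\lceil\log_\Delta r\rceil<L .
\end{equation}
For $t\in[0:\tau]$, \emph{stage} $t$ consists of the agents at height $t\lceil\log_\Delta r\rceil$. Each agent $v$ of stage $t\ge1$ has at least $r$ descendants of stage $t-1$. Call the first $r$ of them $v_1,\dots,v_r$. Leaves below its other descendants will receive the zero vector.

For an integer $m\ge1$, put
\begin{equation*}
\kappa=c_0\sqrt{m/\log r},\qquad\theta=2m,\qquad\mathcal U=[-m:m]^m .
\end{equation*}

\begin{lemma}\label{le:one}
If $c_0$ is small enough and $\kappa\ge1$, the following hold.

1) Let $r=2M$. There are sign vectors $a_1,\dots,a_r\in\R^m$ such that, for every subspace $E\subseteq\R^r$ of dimension at most $M$, some $u\in\mathcal U$ satisfies
\begin{equation*}
\max_iu^\top a_i\ge\kappa\theta,\qquad
\Big|\sum\nolimits_i\beta_iu^\top a_i\Big|\le\theta\|\beta\|_1\ \ \forall\beta\in E .
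\end{equation*}

2) Let $r>2B/m$. For every map from $r$-tuples of sign vectors in $\R^m$ to $\{0,1\}^B$, there are tuples $(a_i)$ and $(a_i')$ with the same image, and $u\in\mathcal U$, such that
\begin{equation*}
\max_iu^\top a_i'\ge\kappa\theta,\qquad\max_i|u^\top a_i|\le\theta .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:one}.
\end{proof}

\begin{definition}[Hard vectors]
Let $v$ be an agent of stage $t$, let $\Phi$ be a linear map on $\R^n$, and let $z$ be a vector in its target space. An assignment at $v$ is \emph{aligned}, with scalars $s=(s_j)$, if $\Phi h_j=s_jz$ for all leaves $j$ below $v$.
\begin{itemize}
\item The vector $z$ is \emph{data-hard} for $(v,\Phi)$ if some aligned assignment has $\|s\|_\infty\ge(\kappa\theta)^t$ and $|\gamma^\top s|\le\theta^t\|\gamma\|_1$ for all $\gamma\in U_v$.
\item It is \emph{model-hard} for $(v,\Phi)$ if two aligned assignments give the same $\mu_v$: a \emph{strong} one with $\|s\|_\infty\ge(\kappa\theta)^t$, and a \emph{weak} one with $\|s\|_\infty\le\theta^t$.
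\end{itemize}
\end{definition}

At stage $0$ with $\Phi=I$, every $z$ is hard in both senses: give the leaf the vector $z$. In the next lemma, ``hard'' means data-hard throughout, with $r=2M$, or model-hard throughout, with $r>2B/m$.

\begin{lemma}\label{le:step}
Let $\kappa\ge1$, and let $v$ be an agent of stage $t\ge1$. Let $\Phi:\R^n\to\R^b\times\R^{n'}$ be linear, let $Z\in\R^{n'\times b}$, and let $J$ be a set of $m$ coordinates of $\R^b$. Suppose that every sign vector $a$ on $J$ has an extension $\hat a\in\R^b$ such that $(\hat a,Z\hat a)$ is hard for $(v_i,\Phi)$ for all $i$.

Then there is $u\in\mathcal U$, extended by zero outside $J$, with the following property. Whenever
\begin{equation}\label{eq:shear}
Z=S+\lambda zu^\top,\qquad\lambda\ne0,
\end{equation}
the vector $z$ is hard for $(v,\Phi')$, where $\Phi'=\lambda^{-1}[-S\ \ I]\,\Phi$.
\end{lemma}
\begin{proof}
Suppose that each $v_i$ carries an assignment aligned with $(\hat a_i,Z\hat a_i)$, with scalars $s^{(i)}$. If (\ref{eq:shear}) holds and $j$ lies below $v_i$, then
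\begin{equation}\label{eq:align}
\Phi'h_j=\lambda^{-1}s^{(i)}_j(Z-S)\hat a_i=s_j^{(i)}(u^\top a_i)\,z .
\end{equation}
So the combined assignment is aligned with $z$, with scalars $s=((u^\top a_i)s^{(i)})_i$ and zeros on the unused leaves. It remains to choose the assignments and $u$ without reference to $S$, $\lambda$ and $z$.

In the data case, take $a_1,\dots,a_r$ from Lemma~\ref{le:one}, and give each $v_i$ an assignment that witnesses hardness. This fixes $U_v$. For $\gamma\in U_v$, let $\gamma^{(i)}$ be its part below $v_i$ and put $\beta_i(\gamma)=\gamma^{(i)\top}s^{(i)}$. By (\ref{eq:nest}), $\gamma^{(i)}\in U_{v_i}$, so $\|\beta(\gamma)\|_1\le\theta^{t-1}\|\gamma\|_1$. Apply Lemma~\ref{le:one} to $E=\beta(U_v)$ to get $u$. Then $\|s\|_\infty\ge(\kappa\theta)^t$, and
\begin{equation*}
|\gamma^\top s|=\Big|\sum\nolimits_i\beta_i(\gamma)u^\top a_i\Big|\le\theta^t\|\gamma\|_1 .
\end{equation*}

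In the model case, fix a strong and a weak assignment for each $i$ and each $a$. Map a tuple $(a_i)$ to the value of $\mu_v$ obtained from the corresponding weak assignments. Lemma~\ref{le:one} gives $(a_i)$, $(a_i')$ and $u$. The weak assignments for $(a_i)$ combine to one with $\|s\|_\infty\le\theta^t$. The strong assignments for $(a_i')$ combine to one with $\|s\|_\infty\ge(\kappa\theta)^t$. Replacing a weak assignment by its strong partner leaves $\mu_{v_i}$ unchanged. Hence the two combined assignments give the same $\mu_v$.
\end{proof}

\begin{lemma}\label{le:end}
Let $v$ be an agent of stage $\tau$ and $\Phi:\R^n\to\R$. If $1$ is data-hard (model-hard) for $(v,\Phi)$, then some assignment makes the dilution (certified dilution) at the root at least $\kappa^{2\tau}$.
\end{lemma}
\begin{proof}
Give the zero vector to all leaves not below $v$. In the data case, pick a leaf $j$ with $|\Phi h_j|\ge(\kappa\theta)^\tau$. Every $\gamma\in\Gamma_{\rm root}$ satisfies
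\begin{equation}\label{eq:end}
\Big|\Phi\sum\nolimits_\nu\gamma_\nu h_\nu\Big|\le\theta^\tau\|\gamma\|_1,
\end{equation}
so $\sigma_{\rm root}(h_j)\ge\kappa^\tau$.

In the model case, the two assignments give the same certificate $\hat\sigma$. Its validity for the weak one implies $\hat\sigma(f)\ge|\Phi f|/\theta^\tau$ for all $f$. Take for $f$ a sensor vector of the strong one with $|\Phi f|\ge(\kappa\theta)^\tau$.
\end{proof}

A network with one nonzero sensor has dilution and certified dilution at least $1$. So in the proofs below we may assume that the claimed bound exceeds $1$. For small $c$, this makes $m$ large and $\kappa\ge1$. Coordinates of $\R^n$ that are not used are set to zero and ignored.

\subsection{Size of the Data Part}

\begin{theorem}\label{th:data}
(\textbf{Linear protocols}) Let $r=2M$ and let $\tau$ satisfy (\ref{eq:depth}). For every deterministic protocol on the test network with $M$ numbers per data part, some assignment makes the dilution at the root at least
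\begin{equation}\label{eq:low}
\Lambda_0=\Big(\frac{c\,n}{\tau\log(2M)}\Big)^{\tau}.
\end{equation}
\end{theorem}
\begin{proof}
We use Gallai's theorem \cite{GRS}: for every finite $\mathcal F\subset\mathbb Z^D$ and every number of colors, there is a finite $\mathcal Z\subset\mathbb Z^D$ such that every coloring of $\mathcal Z$ has a monochromatic subset $S+\lambda\mathcal F$, with $S\in\mathbb Z^D$ and $\lambda$ a positive integer.

Let $m=\lfloor(n-1)/\tau\rfloor$. We define finite sets $\mathcal C_t\subset\mathbb Z^{(\tau-t)m+1}$ downwards from $\mathcal C_\tau=\{1\}$. Given $\mathcal C_t$, let
\begin{equation*}
\mathcal F_t=\{zu^\top:z\in\mathcal C_t,\ u\in\mathcal U\}.
\end{equation*}
Let $\mathcal Z_t$ be the set of integer matrices that Gallai's theorem gives for $\mathcal F_t$ and $|\mathcal U|^{N_t}$ colors, where $N_t$ is the number of agents of stage $t$. Put
\begin{equation*}
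\mathcal C_{t-1}=\{(a,Za):a\in\{\pm1\}^m,\ Z\in\mathcal Z_t\}.
\end{equation*}
None of these sets depends on the protocol.

We claim that for each $t$ there is a linear map $\Phi_t$ such that every $z\in\mathcal C_t$ is data-hard for $(v,\Phi_t)$ at every agent $v$ of stage $t$. For $t=0$ take $\Phi_0=I$.

Assume the claim for $t-1$. For each $Z\in\mathcal Z_t$ and each $v$ of stage $t$, Lemma~\ref{le:step} with $b=m$ gives a vector $u_v(Z)\in\mathcal U$. Color $Z$ by the tuple $(u_v(Z))_v$. Let $S+\lambda\mathcal F_t\subseteq\mathcal Z_t$ be monochromatic, with color $(u_v)_v$, and set $\Phi_t=\lambda^{-1}[-S\ \ I]\,\Phi_{t-1}$.

Now take any $v$ of stage $t$ and any $z\in\mathcal C_t$. The matrix $Z=S+\lambda zu_v^\top$ belongs to the monochromatic set, so $u_v(Z)=u_v$. Thus (\ref{eq:shear}) holds, and $z$ is data-hard for $(v,\Phi_t)$. This proves the claim.

For $t=\tau$, Lemma~\ref{le:end} gives dilution at least $\kappa^{2\tau}\ge\Lambda_0$.
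\end{proof}

The loss does not come from ignorance of the network or of the other sensors.

\begin{corollary}\label{co:fixed}
(\textbf{A fixed, known system}) With the parameters of Theorem~\ref{th:data}, there are a finite network of in-degree at most $\Delta$, constant sensor vectors, and $\varsigma>0$ with the following property. Take $A_k=I$, $Q_k=\varsigma^2I$ and no constraints. Consider any linear filter with deterministic coefficients in which each agent broadcasts $M$ numbers in each of $L$ steps per period. The coefficients may be designed with full knowledge of the system. Then for every $k\ge1$ there are an agent $i$, an agent $j\in\mathcal V_i^L$ and an admissible law with
\begin{equation*}
E\{(h_j^\top(\hat x_{k,i}-x_k))^2\}\ge\Lambda_0/2,
\end{equation*}
although $y_{k,j}$ alone estimates $h_j^\top x_k$ with mean square error at most $1$.
\end{corollary}
\begin{proof}
Create one agent for each pair consisting of a tree node $v$ and an assignment at $v$ with values in $\mathcal C_0\cup\{0\}$. Its in-neighbors are the children of $v$, paired with the restricted assignments. A leaf agent carries its assigned sensor, and all other agents carry the zero vector.

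At time $k$, the coefficients of the current measurements define spaces $U_v$ that depend on the assignment and satisfy (\ref{eq:nest}). The proof of Theorem~\ref{th:data} uses nothing else. It yields a root agent $i$, a leaf $j$ and a functional $\Phi$ with $|\Phi h_j|\ge(\kappa\theta)^\tau$ and (\ref{eq:end}). Only finitely many $\Phi$ can arise, so we can fix $\varsigma\ge\|\Phi\|_2/\theta^\tau$ in advance.

Write $h_j^\top\hat x_{k,i}$ as $\gamma^\top y_k$ plus a function of earlier measurements, and let $f=\sum_\nu\gamma_\nu h_\nu-h_j$. The error is $f^\top\omega_{k-1}+\gamma^\top v_k$ plus an independent term. For some admissible law its second moment is therefore at least $\varsigma^2\|f\|_2^2+\|\gamma\|_1^2$. By (\ref{eq:end}), $\kappa^\tau\le\varsigma\|f\|_2+\|\gamma\|_1$, which gives the result.
\end{proof}

\subsection{Finite Precision and Size of the Model Part}
Gallai's theorem produces very large coefficients. For homogeneous protocols, a counting argument gives short ones and handles the model part as well. We use this consequence of the Sauer--Shelah lemma \cite{Sauer} and of $\sum_{i\le b/10}\binom bi\le2^{b/2}$:

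\smallskip
(S) \emph{A subset of $\{\pm1\}^b$ with more than $2^{b/2}$ elements realizes all sign patterns on some set of more than $b/10$ coordinates.}

\begin{theorem}\label{th:bits}
(\textbf{Homogeneous protocols}) Suppose that $m=\lfloor n/(24\tau^2\log_2n)\rfloor\ge1$. Consider a deterministic homogeneous protocol with $M$ numbers per data part (with $B$ bits per model part). Put $r=2M$ (respectively, $r=\lfloor2B/m\rfloor+2$), and assume (\ref{eq:depth}). Then some assignment of integer vectors, with entries at most $n^{5\tau}$ in absolute value, makes the dilution (certified dilution) at the root at least $(c\,m/\log r)^\tau$.
\end{theorem}
\begin{proof}
By homogeneity, hardness is the same for all agents of a stage. Let $b=\lfloor n/(2\tau)\rfloor$, so that $b\ge6\tau m\log_2n$. Put $n_t=(\tau-t)(b+1)+1\le n$ and $R_t=n^{5(\tau-t)}$. Define $\mathcal C_\tau=\{1\}$ and
\begin{equation*}
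\mathcal C_{t-1}=\{1\}\times\{\pm1\}^b\times[-R_{t-1}:R_{t-1}]^{n_t}.
\end{equation*}
We claim that, for some $\Phi_t$, at least a fraction $\rho_t=(8n^{2m})^{-t}$ of $\mathcal C_t$ is hard at stage $t$, with leaf vectors in $\mathcal C_0\cup\{0\}$. This holds for $t=0$. For $t=\tau$ it says that $1$ is hard, and Lemma~\ref{le:end} then proves the theorem.

Assume the claim for $t-1$, and put $R=n^3R_t$. Let $\mathcal Z$ be the set of integer $n_t\times(1+b)$ matrices whose first column is bounded entrywise by $R_{t-1}+bR$, and whose other entries are bounded by $R$. For $Z\in\mathcal Z$, let $X_Z$ be the set of $a\in\{\pm1\}^b$ such that $(\tilde a,Z\tilde a)$ is a hard element of $\mathcal C_{t-1}$, where $\tilde a=(1,a)$.

Take $Z$ uniformly from $\mathcal Z$. Fix $a$ and $f\in[-R_{t-1}:R_{t-1}]^{n_t}$. Whatever the other columns are, exactly one allowed first column gives $Z\tilde a=f$. Since $bR/R_{t-1}\le1/(2n)$, this event has probability at least $\frac12(2R_{t-1}+1)^{-n_t}$. So the mean density of $X_Z$ in $\{\pm1\}^b$ is at least $\rho_{t-1}/2$. For at least a fraction $\rho_{t-1}/4$ of the matrices $Z$, the density is therefore at least
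\begin{equation*}
\rho_{t-1}/4>n^{-3m\tau}\ge2^{-b/2}.
\end{equation*}

For each such $Z$, (S) gives a set $J$ of $m$ coordinates on which $X_Z$ realizes all patterns. Lemma~\ref{le:step} then gives a vector $u(Z)\in\mathbb Z^{1+b}$. It takes at most $\binom bm(2m+1)^m\le n^{2m}$ values. Hence it has a constant value $u$ on a set $\mathcal Z'$ with $|\mathcal Z'|\ge2\rho_t|\mathcal Z|$.

For $Z\in\mathcal Z'$ and $z\in\mathcal C_t$, the matrix $S=Z-zu^\top$ lies in the box obtained from $\mathcal Z$ by raising each bound by $mR_t$. That box has at most $2|\mathcal Z|$ elements, because $mR_t/R\le1/(2n^2)$ and there are at most $n^2$ entries. The map $(Z,z)\mapsto(S,z)$ is injective. So for some $S$, at least a fraction $\rho_t$ of all $z\in\mathcal C_t$ satisfy $S+zu^\top\in\mathcal Z'$. By Lemma~\ref{le:step}, these $z$ are hard for $\Phi_t=[-S\ \ I]\,\Phi_{t-1}$.
\end{proof}

A \emph{randomized protocol} is a probability distribution over deterministic ones, whose certificates may now be invalid. This allows shared randomness and agent-specific rules.

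\begin{theorem}\label{th:rand}
(\textbf{Randomized protocols}) Let $r=400\tau^2B$ and assume (\ref{eq:depth}). Consider a randomized protocol on the test network with $B$ bits per model part. Suppose that for every integer assignment with entries at most $n^{5\tau}$ in absolute value, with probability at least $2/3$, the certificate of the root is valid and has certified dilution at most $\Lambda$. Then
\begin{equation*}
\Lambda\ge\Big(\frac{c\,n}{\tau^2\log r}\Big)^\tau .
\end{equation*}
\end{theorem}
\begin{proof}
Let $m=\lfloor(n-1)/\tau\rfloor$, $n_t=(\tau-t)m+1$ and $R_t=n^{5(\tau-t)}$. For $t\in[1:\tau]$, draw independent integer $n_t\times m$ matrices $S_t$, uniformly among those with entries bounded by $20\tau n^2R_t$. Put $\Phi_0=I$ and $\Phi_t=[-S_t\ \ I]\,\Phi_{t-1}$.

For $v$ of stage $t$ and $z\in[-R_t:R_t]^{n_t}$, we define a weak and a strong random assignment. For $t=0$, both give the leaf the vector $z$. For $t\ge1$, draw independent uniform sign vectors $a_1,\dots,a_r\in\R^m$.
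\begin{itemize}
\item In the weak case, $u$ is a further independent sign vector, and all $v_i$ are weak.
\item In the strong case, $u=a_{i_*}$ for a uniform index $i_*$. The agent $v_{i_*}$ is strong and the others are weak.
\end{itemize}
In both cases, $v_i$ receives its assignment for the vector $(a_i,Za_i)$, where $Z=S_t+zu^\top$. Apart from the common matrices $S_1,\dots,S_\tau$, all draws are independent. The entries of $(a_i,Za_i)$ are at most $21n^3R_t\le R_{t-1}$. By (\ref{eq:align}), $\Phi_th_j=s_jz$, where $s_j$ is the product of the numbers $u^\top a_i$ along the path to a used leaf $j$.

Fix a deterministic protocol. Let $\delta_t$ be the largest, over $v$ and $z$, of the total variation distances between the weak and the strong law of $(S_1,\dots,S_t,\mu_v)$. Then $\delta_0=0$. We show that
\begin{equation}\label{eq:tv}
\delta_t\le\delta_{t-1}+1/(10\tau).
\end{equation}

First change the strong case by making $v_{i_*}$ weak, keeping $u=a_{i_*}$. Condition on $S_t$, the $a_i$ and $i_*$. The other $\mu_{v_i}$ are generated from $S_{<t}=(S_1,\dots,S_{t-1})$ in the same way before and after the change. So the change costs at most $\delta_{t-1}$.

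Now the two cases differ only in the law of $u$. In both, $\mu_v$ is the same randomized function of $(Z,S_{<t},a_1,\dots,a_r)$, and $S_t=Z-zu^\top$. Given $u$ and the $a_i$, the matrix $Z$ is uniform on a box that is shifted by at most $R_t$ in each of at most $n^2$ entries. At a cost of $1/(40\tau)$ in each case, we may therefore take $Z$ independent of $u$ and the $a_i$.

The $a_i$ are then mutually independent and independent of $(Z,S_{<t})$. So the mutual informations between $a_i$ and $(Z,S_{<t},\mu_v)$ sum to at most $B$ bits. By Pinsker's inequality and concavity, the laws of $(Z,S_{<t},\mu_v,u)$ for $u=a_{i_*}$ and for independent $u$ are within $\sqrt{B/r}=1/(20\tau)$. This proves (\ref{eq:tv}), and hence $\delta_\tau\le1/10$.

Take $v$ of stage $\tau$ and $z=1$, and give zero to all other leaves. A strong assignment contains a vector with $\Phi_\tau h_j=m^\tau$. Let $\vartheta^2=2m\log(40r^\tau)$. A weak assignment involves at most $2r^\tau$ numbers $u^\top a_i$. By Hoeffding's inequality, with probability at least $9/10$ all are bounded by $\vartheta$, and then $|\Phi_\tau h_j|\le\vartheta^\tau$ for all $j$.

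Suppose that $\Lambda<(m/\vartheta)^{2\tau}$. Consider the event that some integer vector $f$ has $\Phi_\tau f=m^\tau$ and $\hat\sigma(f)^2\le\Lambda$. It has probability at least $2/3$ in the strong case, and at most $1/3+1/10$ in the weak case. For each deterministic protocol it is determined by $(S_1,\dots,S_\tau,\mu_v)$, so this contradicts $\delta_\tau\le1/10$. Thus $\Lambda\ge(m/(2\log(40r^\tau)))^\tau$, which gives the claim.
\end{proof}

\subsection{The Optimal Trade-off}
Below, the worst case is taken over all networks of in-degree at most $\Delta$, all agents and all allowed sensor vectors.

\begin{theorem}\label{th:law}
(\textbf{Message size and dilution}) Fix $\Delta\ge2$ and a real $q\ge1$. Let $n\to\infty$ with $L/\log n\to\infty$ and $\log L/\log n\to0$.

1) The least worst-case dilution of a deterministic protocol with $M=\lceil n^q\rceil$ is
\begin{equation}\label{eq:law}
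\Delta^{(1+o(1))L/q}.
\end{equation}

2) Let $q>1$, and let the sensor entries be integers bounded by $\Delta^{5L}$. The least worst-case certified dilution of a deterministic homogeneous protocol with $B=\lceil n^{q+1}\rceil$ is also (\ref{eq:law}).

3) With the sensors and $B$ of part 2), a bound on the certified dilution that a randomized protocol attains with probability $2/3$, in the sense of Theorem~\ref{th:rand}, is at least $\Delta^{(1-o(1))L/(q+1)}$.
\end{theorem}
\begin{proof}
For the lower bounds, take the largest $\tau$ that satisfies (\ref{eq:depth}). Uniformly in $\tau\le L=n^{o(1)}$, we have $r=n^{q+o(1)}$ in Theorems~\ref{th:data} and~\ref{th:bits}, and $r=n^{q+1+o(1)}$ in Theorem~\ref{th:rand}. Hence
\begin{equation*}
\tau=(1+o(1))L\log\Delta/\log r .
\end{equation*}
Each of the three theorems gives $n^{(1-o(1))\tau}$, which is the stated bound. Also $n^{5\tau}\le\Delta^{5L}$, since $r\ge n$.

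The upper bound for $q=1$ is Remark~\ref{re:ci}. For $q>1$, fix $q'\in(1,q)$ and apply Theorem~\ref{th:up} with order $q'$ and $\varepsilon=1/L$. The lists have $M_{q'}=n^{q'+o(1)}$ entries, and the dilution is $O(\Delta^{L/q'})$. Letting $q'\to q$ proves part 1).

For part 2), use the initial weight $\lceil M_{q'}/\varepsilon\rceil$ in place of $1$, and round all weights up to integers after each reduction. Rounding does not decrease $F$, and it adds at most $M_{q'}$ to $W$. So (\ref{eq:Lq}) holds with $2\varepsilon$ in place of $\varepsilon$. Each weight and each sensor entry takes $O(L)$ bits. The model part therefore has $n^{q'+1+o(1)}$ bits. Again let $q'\to q$.
\end{proof}

\begin{remark}
The law in part 1) also appears in networks of polynomial size. Fix $\Delta$, $q$ and $\tau$, and take the least $L$ allowed by (\ref{eq:depth}) with $r=2\lceil n^q\rceil$. The test network has $\Theta(n^{q\tau})$ agents, and the same proof shows that the least worst-case dilution is $n^{\tau+o(1)}$.
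\end{remark}

\begin{remark}
Suppose that a mergeable summary \cite{Merge} of $N$ vectors estimates $\max_j|h_j^\top u|$ within a factor $K$ for all $u$. Let $\rho(u)$ be the estimate, scaled so that it never exceeds the true value. Then $\hat\sigma(f)=\sup\{f^\top u:\rho(u)\le1\}$ is a valid certificate with $\hat\sigma(h_j)\le K$. Take $\Delta=2$ and $N=2^L$ in the regime of Theorem~\ref{th:law}. Every mergeable summary of $n^{O(1)}$ bits, even a randomized one, then has $K\ge N^{\Omega(1)}$ on integer inputs bounded by $N^5$. On such inputs, a one-pass streaming algorithm achieves $K=O(\sqrt{n\log N})$ with $O(n^2\log^2N)$ bits \cite{WY}. That guarantee therefore has no mergeable counterpart.
\end{remark}

\section{Conclusions}
For high-dimensional states, the exponential dilution seen in CI-based filters is shared, in the worst case, by every deterministic linear fusion protocol with polynomial message size. When $\log n\ll L\le n^{o(1)}$, messages of $n^q$ numbers reduce it to its $q$th root and no further, up to lower-order terms in the exponent. Fusion of moments of order $2q$ attains this rate, and under Assumption~\ref{as:one} it gives a consistent filter that satisfies the global constraints.

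The lower bounds concern sensors that are $L$ hops from the receiver, so that there is no time for feedback within the period. They do not determine the behavior for fixed $n$ and growing $L$. For randomized certificates, the exponent lies between $1/(q+1)$ and $1/q$, and we have not identified it.

\appendices
\section{Proof of Lemma~\ref{le:reduce}}\label{ap:reduce}
We use two known results. Let $\phi_\nu\in\R^D$ be finitely many vectors, $D\ge2$, $p\ge2$ and $0<\varepsilon\le1/2$. There are numbers $t_\nu\ge0$ such that, for all $\psi\in\R^D$,
\begin{equation*}
\sum_\nu|\phi_\nu^\top\psi|^p\le\sum_\nu t_\nu|\phi_\nu^\top\psi|^p\le(1+\varepsilon)\sum_\nu|\phi_\nu^\top\psi|^p .
\end{equation*}
For $p=2$, only $O(D\varepsilon^{-2})$ of them need be nonzero, and they can be found in deterministic polynomial time \cite{BSS}. For $p>2$, $O_p(D^{p/2}(\varepsilon^{-1}\log D)^6)$ nonzero values suffice \cite{BLM,CP}.

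For integer $q$, take $p=2$ and $\phi_\nu=w_\nu^{1/2}(1,h_\nu^{\otimes q})$. These vectors lie in a space of dimension $1+\binom{n+q-1}{q}$. Give entry $\nu$ the new weight $t_\nu w_\nu$. Testing with $\psi=(1,0)$ bounds $W$, and testing with $\psi=(0,u^{\otimes q})$ bounds $F$.

For real $q>1$, take $p=2q$ and $\phi_\nu=w_\nu^{1/p}(1,h_\nu)$, and test with $(1,0)$ and $(0,u)$. \hfill$\square$

\section{Proof of Lemma~\ref{le:one}}\label{ap:one}
Part 1) is a width argument in the manner of Kashin \cite{Kashin}. Part 2) is a counting argument of the kind used for single sketches \cite{LWW}. Let $K=3\kappa$, and let $\mathbb B$ be the Euclidean unit ball of $\R^m$.

\emph{Separation.} Let $\mathcal B\subseteq[-1,1]^m$ be compact, convex and symmetric. Suppose that a sign vector $a$ lies outside $K(\mathcal B+\mathbb B)$. Then some $u_0$ satisfies
\begin{equation*}
\max_{x\in\mathcal B}u_0^\top x+\|u_0\|_2=1,\qquad u_0^\top a>K .
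\end{equation*}
Round $mu_0$ to a nearest integer vector $u\in\mathcal U$. This changes the functional by at most $m/2$ on $[-1,1]^m$. Hence $u^\top a\ge\kappa\theta$, and $|u^\top x|\le\theta$ on $\mathcal B$. In both parts it is therefore enough to find such an $a$ for a suitable $\mathcal B$.

\emph{Part 1).} For $k\le c_1m/\log r$, there is an $m\times r$ sign matrix $A$ with
\begin{equation*}
\tfrac12\|\beta\|_2\le\|A\beta\|_2/\sqrt m\le\tfrac32\|\beta\|_2
\end{equation*}
for all $\beta$ with at most $k$ nonzero entries \cite{BDDW}. For small $c_0$ we can take $k=\lceil400K^2\rceil\le m$. Let $a_1,\dots,a_r$ be the columns of $A$.

Split any $\beta\in\R^r$ into groups $\beta^0,\beta^1,\dots$ of $k$ entries, in order of decreasing modulus. Then $\sum_{l\ge1}\|\beta^l\|_2\le\|\beta\|_1/\sqrt k$. Apply the lower inequality to $\beta^0$ and the upper one to the other groups. This gives
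\begin{equation}\label{eq:rip}
\|\beta\|_2\le2\|A\beta\|_2/\sqrt m+4\|\beta\|_1/\sqrt k .
\end{equation}

Let $\mathcal B=\{A\beta:\beta\in E,\ \|\beta\|_1\le1\}$, and let $e_i$ be the $i$th unit vector of $\R^r$. If $a_i\in K(\mathcal B+\mathbb B)$, there is $\beta\in E$ with $\|\beta\|_1\le K$ and $\|A(e_i-\beta)\|_2\le K$. By (\ref{eq:rip}), $\|e_i-\beta\|_2\le10K/\sqrt k\le1/2$. So the orthogonal projection of $e_i$ onto $E$ has squared norm at least $3/4$. These squared norms sum to $\dim E\le r/2$. Hence some $a_i$ lies outside $K(\mathcal B+\mathbb B)$.

\emph{Part 2).} Some fiber of the map contains at least $2^{mr-B}>2^{mr/2}$ tuples. Fix a tuple $(a_i)$ in it. Let $\mathcal B$ be the convex hull of the vectors $\pm a_i$, and let $X$ be the set of sign vectors in $K(\mathcal B+\mathbb B)$. For a uniform sign vector $\eta$ and small $c_0$, the maximal inequality for sub-Gaussian variables gives
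\begin{equation*}
E\Big\{\max_{x\in X}\eta^\top x\Big\}\le K\sqrt m\big(\sqrt{2\log(2r)}+1\big)\le m/10 .
\end{equation*}
If $X$ realizes all patterns on a set $J$, the left side is at least $|J|$. Indeed, choose $x\in X$ that agrees with $\eta$ on $J$ and depends on no other entry of $\eta$. By (S), $|X|\le2^{m/2}$. The fiber is thus not contained in $X^r$, so it has a tuple $(a_i')$ with an entry outside $X$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{JU} S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conference}, 1997.
\bibitem{BC} G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{HXF} X.~He, W.~Xue, and H.~Fang, ``Consistent distributed state estimation with global observability over sensor network,'' \emph{Automatica}, vol.~92, 2018.
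\bibitem{HCSY} Z.~Hu, B.~Chen, C.~Sun, and L.~Yu, ``Covariance-intersection-based distributed Kalman filtering: Stability problems revisited,'' arXiv:2504.05681, 2025.
\bibitem{source} X.~He, C.~Hu, Y.~Hong, L.~Shi, and H.~Fang, ``Distributed Kalman filters with state equality constraints: Time-based and event-triggered communications,'' arXiv:1711.05010, 2017.
\bibitem{RNAH} M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Processing Letters}, vol.~22, 2015.
\bibitem{TZM} J.~Trumpf, B.~Zamani, and C.~Manzie, ``Conservative fusion of unbiased partial state estimates: CI is optimal,'' arXiv:2507.16216, 2025.
\bibitem{Cros} C.~Cros \emph{et al.}, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.
\bibitem{LD} S.~Leonardos and K.~Daniilidis, ``A game-theoretic approach to robust fusion and Kalman filtering under unknown correlations,'' arXiv:1610.01045, 2016.
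\bibitem{Forsling} R.~Forsling \emph{et al.}, ``Conservative linear unbiased estimation under partially known covariances,'' \emph{IEEE Transactions on Signal Processing}, vol.~70, 2022.
\bibitem{AHV} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan, ``Approximating extent measures of points,'' \emph{Journal of the ACM}, vol.~51, 2004.
\bibitem{Phillips} J.~M. Phillips, ``Coresets and sketches,'' arXiv:1601.00617, 2016.
\bibitem{Merge} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi, ``Mergeable summaries,'' \emph{ACM Transactions on Database Systems}, vol.~38, 2013.
\bibitem{IMOR} P.~Indyk, S.~Mahabadi, S.~Oveis Gharan, and A.~Rezaei, ``Composable core-sets for determinant maximization problems via spectral spanners,'' in \emph{Proc. SODA}, 2020.
\bibitem{WY} D.~P. Woodruff and T.~Yasuda, ``High-dimensional geometric streaming in polynomial space,'' in \emph{Proc. FOCS}, 2022.
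\bibitem{MMO} Y.~Makarychev, N.~S. Manoj, and M.~Ovsiankin, ``Streaming algorithms for ellipsoidal approximation of convex polytopes,'' in \emph{Proc. COLT}, 2022.
\bibitem{LWW} Y.~Li, R.~Wang, and D.~P. Woodruff, ``Tight bounds for the subspace sketch problem with applications,'' \emph{SIAM Journal on Computing}, vol.~50, 2021.
\bibitem{FMSSS} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein, and Z.~Svitkina, ``On distributing symmetric streaming computations,'' \emph{ACM Transactions on Algorithms}, vol.~6, 2010.
\bibitem{KB} S.~Ko and R.~R. Bitmead, ``State estimation for linear systems with state equality constraints,'' \emph{Automatica}, vol.~43, 2007.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian Journal of Mathematics}, vol.~12, 1960.
\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer, \emph{Ramsey Theory}, 2nd~ed. Wiley, 1990.
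\bibitem{Sauer} N.~Sauer, ``On the density of families of sets,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~13, 1972.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM Journal on Computing}, vol.~41, 2012.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Mathematica}, vol.~162, 1989.
\bibitem{CP} M.~B. Cohen and R.~Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{Kashin} B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Mathematics of the USSR-Izvestiya}, vol.~11, 1977.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constructive Approximation}, vol.~28, 2008.
\end{thebibliography}
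\end{document}
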